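# Alternating series and Doob's partition for the Brownian path in a chamber

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact simulation methods for Brownian motion rely on a series for the probability that a bridge leaves an interval. Its partial sums lie alternately above and below the limit, because its terms are tail probabilities of one random trace left by the path on the barriers. We ask which of these two facts holds in the chambers of Euclidean reflection groups, where a similar series is available. We show that the alternation holds in every chamber. The trace exists if and only if the chamber is a product of lines, half-lines, intervals, planar wedges and chambers of four ordered particles. In particular, it fails for five particles and for the equilateral triangle. Every chamber admits a substitute, with indicators replaced by ratios of Kazhdan–Lusztig polynomials. As applications, we obtain exact samplers for Brownian motion conditioned to stay in an alcove and for Brownian motion on a compact Lie group.

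## 1. Introduction

The probability that a Brownian bridge stays between two barriers is a basic tool in the exact simulation of diffusions. The formula for it goes back to Doob [14] and Anderson [1]. It is an infinite series, but its partial sums bracket the limit, so an event of this probability can be sampled in finitely many operations [13]. The layered Exact Algorithm [5], the $\varepsilon$-strong algorithm of Beskos, Peluchetti and Roberts [6] and its extensions [25] all depend on this property. In [6] the exit probability is called the $\zeta$-function, and the refinement and bisection of intersection layers are reduced to it.

The series is an instance of the method of images. Let $C$ be a chamber of a reflection group $W$, with length function $\ell$, and let $p$ be the Gaussian transition density. A bridge from $x\in C$ to $y\in C$ stays in $C$ with probability
$$
\gamma=1-\zeta=\sum_{w\in W}(-1)^{\ell(w)}r_w,\qquad r_w=\frac{p(x,wy)}{p(x,y)};\tag{1.1}
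$$
see [15, 17, 18, 20], and [22] for the scope of the method. When $C$ is an interval, the property used in [6] reads
$$
\sum_{\ell(w)\le 2k+1}(-1)^{\ell(w)}r_w\;\le\;\gamma\;\le\sum_{\ell(w)\le 2k}(-1)^{\ell(w)}r_w .\tag{1.2}
$$
The usual explanation is Doob's partition of the paths. Let $V\in W$ be the longest alternating word of barriers that the bridge visits in order. Then
$$
r_w=\mathrm P[V\ge w]\qquad\text{for all }w\in W,\tag{1.3}
$$
where $\ge$ is the Bruhat (subword) order, and (1.2) follows by inclusion–exclusion.

This paper asks whether (1.2) and (1.3) are peculiar to the interval, and answers both questions completely.

- The alternation (1.2) holds in every chamber (Proposition 3.1).
- The representation (1.3) holds in every chamber once the indicator of $\{V\ge w\}$ is given a Kazhdan–Lusztig weight (Proposition 4.1).
- Without weights, (1.3) holds exactly when each irreducible factor of $C$ has at most two walls or is of type $A_3$ (Proposition 4.2).

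Thus Doob's explanation breaks down in almost all chambers, while its conclusion survives.

We have not found these questions in the literature, but they have close relatives. The proof of (1.2) is the reflection argument of Gessel and Zeilberger [17], with a record kept of the uncancelled paths. For crystallographic groups, (1.2) is a continuous counterpart of the exactness of the Bernstein–Gelfand–Gelfand resolution [4]; truncated theta series [2] behave similarly. For ordered particles, the positivity in Proposition 4.1 is a case of the theorem of Rhoades and Skandera [26] on totally nonnegative matrices, and our formula (2.3) parallels a factorisation of Stembridge [27]. Lyons and White [24] use reflections to prove Bruhat monotonicity for random walks on Coxeter groups. Expansions of Kazhdan–Lusztig elements in Bruhat intervals, used in Section 4.2, are related to the atomic decompositions of [23].

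Section 2 defines the trace of a path on the walls of a chamber. Section 3 proves the alternation, and Section 4 treats the two partitions. Section 5 contains the applications to simulation, and Section 6 some concluding remarks.

## 2. Chambers and the trace

Consider a locally finite family of hyperplanes in $\mathbb R^d$, called *mirrors*, that is preserved by the reflection in each of its members. These reflections generate a group $W$. We fix a component $C$ of the complement of the mirrors, a *chamber*, and denote by $S$ the finite set of reflections in its walls. We use the following standard facts [8, 11].

- $(W,S)$ is a Coxeter system, and $w\mapsto wC$ is a bijection onto the set of chambers.
- The length $\ell(w)$ counts the mirrors separating $C$ from $wC$, and $\ell(ws)=\ell(w)\pm1$ for $s\in S$.
- Each orbit meets $\overline C$ in exactly one point, which defines a continuous *fold* $\phi:\mathbb R^d\to\overline C$. The stabiliser of a point of $\overline C$ is generated by the elements of $S$ that fix it.
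- $C$ is an orthogonal product of a Euclidean space and irreducible chambers. Each of the latter is a simplicial cone (finite type) or a simplex, called an *alcove* (affine type).

We fix $t>0$ and $x,y\in C$. As in [6], $\mathbb W^{(t,x,y)}$ is the law of the bridge from $x$ to $y$ in time $t$. We write $p=p_t$ for the transition density of Brownian motion, and $p^D$ for that of Brownian motion killed on leaving $D$. The number of elements of length $k$ grows at most polynomially in $k$, and $\ell(w)$ is at most a constant times $1+|x-wy|$. Hence
$$
\sum_{w}K^{\ell(w)}r_w<\infty\qquad\text{for every }K>0.\tag{2.1}
$$

### 2.1. Folding the path

We treat the bridges to all images of $y$ together, through the finite measure
$$
\mathbb Q=\sum_{w\in W}p(x,wy)\,\mathbb W^{(t,x,wy)} .
$$
Let $X$ be the canonical path and $Y=\phi(X)$ its fold; see [12] for a study of folded Brownian motion. Define $g\in W$ by $X_t=gy$.

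On the $\sigma$-field of events up to a time $\tau<t$, the measure $\mathbb Q$ has density
$$
\sum_w p_{t-\tau}(X_\tau,wy)=\sum_w p_{t-\tau}(Y_\tau,wy)\tag{2.2}
$$
with respect to Wiener measure. Brownian motion does not hit subspaces of codimension two. Therefore $\mathbb Q$-almost no path meets two mirrors at once, and we discard those that do.

Let $\Gamma_s$ be the intersection of $\overline C$ with the mirror of $s\in S$. Let $T_1$ be the first time that $Y$ meets a wall, say $\Gamma_{s_1}$. Recursively, let $T_{j+1}$ be the first time after $T_j$ that $Y$ meets a wall other than $\Gamma_{s_j}$, say $\Gamma_{s_{j+1}}$. The number $N$ of such times in $[0,t]$ is finite, since at an accumulation point $Y$ would lie on two walls. We call $(s_1,\dots,s_N)$ the *trace*. It depends only on $Y$, and it is empty precisely when $X$ stays in $C$.

### 2.2. Unfolding the path

For $0\le j<N$, the fold lies in $C$ during a short interval before $T_{j+1}$. During that interval $X$ lies in a single chamber, which we denote by $g_jC$. We also set $g_N=g$. Note that $g_0=e$.

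Let $O_s$ be the interior of $\overline C\cup s\overline C$. Any two images $wO_s$ are equal or disjoint. From $T_j$ until $T_{j+1}$ (until $t$, if $j=N$), the path lies in the union of the images of $O_{s_j}$. By continuity it stays in $g_{j-1}O_{s_j}$. Consequently
$$
g_j=g_{j-1}s_j^{\epsilon_j},\qquad \epsilon_j\in\{0,1\}.
$$

Let $\Theta_j$ be the involution that reflects the path after $T_j$ in the mirror containing $X_{T_j}$; it is the identity if $N<j$. Finally, we define an element of the group algebra $\mathbb R[W]$:
$$
b=\sum_w b(w)\,w=\frac{1+s_1}{2}\cdots\frac{1+s_N}{2}.
$$
The next result expresses all the image terms through this one random element.

**Proposition 2.1.** *The map $\Theta_j$ preserves $\mathbb Q$ and $Y$. On $\{N\ge j\}$ it changes $\epsilon_j$ and no other $\epsilon_i$. For every measurable $F\ge0$ and every $w\in W$,*
$$
p(x,wy)\,\mathbb W^{(t,x,wy)}[F(Y)]=\mathbb Q[F(Y)\,b(w)].\tag{2.3}
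$$

*Proof.* The reflection belongs to $W$, so $Y$ is unchanged. By the strong Markov property, $\Theta_j$ preserves Wiener measure on the events up to any time $\tau<t$. It also preserves the density (2.2). These events generate the full $\sigma$-field, so $\Theta_j$ preserves $\mathbb Q$.

The reflection used is $\varrho=g_{j-1}s_jg_{j-1}^{-1}$. Thus $g_i$ is unchanged for $i<j$ and becomes $\varrho g_i$ for $i\ge j$. This leaves $g_{i-1}^{-1}g_i$ unchanged for $i\ne j$, and multiplies it by $s_j$ for $i=j$.

It follows that, given $Y$, the vector $(\epsilon_1,\dots,\epsilon_N)$ is uniform on $\{0,1\}^N$. Since $g=s_1^{\epsilon_1}\cdots s_N^{\epsilon_N}$, the conditional probability of $\{g=w\}$ is $b(w)$. Both sides of (2.3) therefore equal $\mathbb Q[F(Y);\,g=w]$. $\square$

## 3. The $\zeta$-function of a chamber

We prove (1.2) in a more general form, which will be needed in Section 5. Let $D\supset C$ be the interior of a union of closed chambers; the basic case is $D=\mathbb R^d$. We define
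$$
a_k=\sum_{\ell(w)=k,\ wC\subset D}p^D(x,wy),\qquad \Sigma_k=\sum_{j=0}^k(-1)^ja_j ,\tag{3.1}
$$
and let $E$ be the event that $X$ stays in $D$. The truncation error can be identified exactly.

**Proposition 3.1.** *For every $k\ge0$,*
$$
\Sigma_k-p^C(x,y)=(-1)^k\,\mathbb Q\big[E,\ N\ge1,\ \ell(g)=k,\ \ell(gs_N)=k+1\big].\tag{3.2}
$$
*In particular, $\Sigma_{2k+1}\le p^C(x,y)\le\Sigma_{2k}$, and (1.1) and (1.2) hold in every chamber.*

*Proof.* Since $\mathbb Q[E,\,g=w]=p^D(x,wy)$, we have
$$
\Sigma_k=\mathbb Q\big[(-1)^{\ell(g)};\,E,\ \ell(g)\le k\big].
$$
The paths with $N=0$ contribute $p^C(x,y)$.

On $\{N=n\}$, with $n\ge1$, the map $\Theta_n$ replaces $g$ by $gs_n$. We claim that it preserves $E$. On $E$ the point $X_{T_n}$ lies in the open set $D$, so both chambers adjacent to it are among those that form $D$. Hence $gO_{s_n}\subset D$. After $T_n$, the path and its reflection both stay in $gO_{s_n}$, which proves the claim.

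Thus $\Theta_n$ preserves the event
$$
E\cap\{N=n,\ \ell(g)\le k,\ \ell(gs_n)\le k\}
$$
and reverses the sign of the integrand on it. This event contributes nothing. The remaining paths have $\ell(g)=k$ and $\ell(gs_n)=k+1$, which gives (3.2). Convergence of $\Sigma_k$ follows from (2.1). $\square$

For an interval, $a_{2j-1}/p(x,y)$ and $a_{2j}/p(x,y)$ are the terms $\sigma_j$ and $\tau_j$ of [6], Section 4. In that case the brackets are also nested. In general they are not: for four ordered particles, the ratios $\Sigma_k/p(x,y)$ tend to $1,-2,3,-3,2,-1,0$ as $t\to\infty$. Nesting is not needed for simulation.

Since $\Theta_n$ fixes $Y$, the inequalities remain valid when every term carries a weight $F(Y)\ge 0$. This covers Feynman–Kac weights with a $W$-invariant potential.

## 4. Partitions of the path space

We now turn to (1.3). Recall that $v\le w$ in the Bruhat order if some (equivalently, every) reduced word for $w$ contains a reduced word for $v$ as a subword.

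### 4.1. A weighted partition

Let $P_{w,v}$ denote the value at $1$ of the Kazhdan–Lusztig polynomial [21]. It vanishes unless $w\le v$. The elements
$$
C'_v=\sum_{w\le v}P_{w,v}\,w
$$
form a basis of $\mathbb R[W]$, with $C'_e=1$. The values $Q_{v,w}$ of the inverse polynomials are defined by
$$
w=\sum_{v\le w}(-1)^{\ell(w)-\ell(v)}Q_{v,w}\,C'_v .
$$

We need two facts, which follow from the multiplication rule in [21] and the positivity theorem of Elias and Williamson [16]. They hold for every Coxeter group.

1. $P_{w,v}\ge1$ whenever $w\le v$.
2. For $s\in S$, the product $C'_v(1+s)$ is a nonnegative combination of elements $C'_z$ with $zs<z$.

**Proposition 4.1.** *In every chamber there is a $W$-valued random variable $V$, obtained from the trace of the bridge $\mathbb W^{(t,x,y)}$ by an independent randomisation, with the following properties. The bridge stays in $C$ if and only if $V=e$, and*
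$$
r_w=\mathrm E\left[\frac{P_{w,V}}{P_{e,V}}\right],\qquad w\in W.\tag{4.1}
$$
*Moreover, for every $v\in W$,*
$$
\sum_{w\ge v}(-1)^{\ell(w)-\ell(v)}Q_{v,w}\,r_w=\frac{\mathrm P[V=v]}{P_{e,v}}\;\ge\;0 .\tag{4.2}
$$

*Proof.* By fact 2 and induction on $N$, we can write $b=\sum_v m(v)C'_v$ with $m(v)\ge0$. Also $m(e)=0$ unless $N=0$, in which case $b=C'_e$. Comparing coefficients gives
$$
b(w)=\sum_v m(v)P_{w,v}.\tag{4.3}
$$
In particular, the numbers $m(v)P_{e,v}/b(e)$ sum to one. Given the trace, we draw $V$ from this distribution. Then $V=e$ if and only if $N=0$.

Applying (2.3) with $w=e$, we obtain
$$
p(x,y)\,\mathrm P[V=v]=P_{e,v}\,\mathbb Q[m(v)].
$$
Applying it with $F=1$, we obtain $p(x,wy)=\mathbb Q[b(w)]$. Integration of (4.3) now gives (4.1).

For (4.2) we integrate the inverse relation
$$
m(v)=\sum_{w\ge v}(-1)^{\ell(w)-\ell(v)}Q_{v,w}\,b(w),
$$
so it remains to justify the exchange of sum and integral. A product of $k$ factors $1+s$ has nonnegative coefficients in the basis $(C'_v)$. Mapping every group element to $1$ and using fact 1 shows that these coefficients are at most $2^k$. Writing each letter of a reduced word for $w$ as $(1+s)-1$ and expanding, we get $|Q_{v,w}|\le3^{\ell(w)}$. The exchange is therefore justified by (2.1). $\square$

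### 4.2. Doob's partition

We say that $C$ *admits Doob's partition* if, for all $t>0$ and $x,y\in C$, some $W$-valued random variable satisfies (1.3). We do not require this variable to be a function of the path, so the negative part of the next result excludes every construction.

**Proposition 4.2.** *A chamber admits Doob's partition if and only if each of its irreducible factors is one of the following:*

- *a half-line;*
- *an interval;*
- *a planar wedge of angle $\pi/m$;*
- *the chamber of type $A_3$, that is, $\{x_1<x_2<x_3<x_4\}$ modulo common translations.*

*Proof.* In a product, both the Bruhat order and the ratios $r_w$ factorise. Taking independent components in one direction, and marginals in the other, we may assume that $C$ is irreducible.

*Step 1: the listed chambers.* Put $B_u=\sum_{w\le u}w$. If $|S|\le2$, then $P_{w,v}=1$ for all $w\le v$, so $C'_v=B_v$. In type $A_3$ the same holds with two exceptions (see [8], Chapter 5). In one-line notation, these are
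$$
C'_{3412}=B_{3412}+B_{1324},\qquad C'_{4231}=B_{4231}+B_{2143}.
$$
In all these cases, therefore, $b=\sum_u m'(u)B_u$ with $m'\ge0$, and $b(w)=\sum_{u\ge w}m'(u)$. Given the trace of the bridge, we draw $V=u$ with probability $m'(u)/b(e)$. Then (2.3) gives
$$
\mathrm P[V\ge w]=\frac{\mathbb Q[b(w)]}{p(x,y)}=r_w .
$$

*Step 2: reduction to eight chambers.* Let $I$ be a proper subset of $S$. It generates a finite group $W_I$, whose chamber containing $C$ we call $C_I$. We show that if $C$ admits the partition, then so does $C_I$.

Choose $o\in\overline C$ lying on exactly the walls indexed by $I$. Given $x,y\in C_I$ and $t>0$, consider the bridge from $o+\delta(x-o)$ to $o+\delta(y-o)$ in time $\delta^2t$. For small $\delta$ its endpoints lie in $C$. For $w\in W_I$, the ratio $r_w$ does not depend on $\delta$. On the other hand,
$$
\mathrm P[V\notin W_I]\le\sum_{s\in S\setminus I}r_s\longrightarrow0\qquad\text{as }\delta\to0 .
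$$
Any subsequential limit of the law of $V$ is then supported on $W_I$ and satisfies (1.3) for $C_I$.

By the classification of Euclidean reflection groups [11], a connected diagram with three nodes is one of $A_3$, $B_3$, $H_3$, $\tilde A_2$, $\tilde C_2$, $\tilde G_2$. A larger connected diagram with an edge label of at least $4$ contains $B_3$ or $H_3$. A larger one without such a label is $\tilde A_3$, or contains $A_4$ or $D_4$. It thus suffices to exclude
$$
B_3,\quad H_3,\quad \tilde C_2,\quad \tilde G_2,\quad A_4,\quad D_4,\quad \tilde A_2,\quad \tilde A_3 .
$$

*Step 3: a sign condition.* Suppose that (1.3) holds. The Möbius function of the Bruhat order is $(-1)^{\ell(w)-\ell(v)}$ ([8], Section 2.7). Together with (2.1), this gives
$$
\mathrm P[V=v]=\sum_{w\ge v}(-1)^{\ell(w)-\ell(v)}r_w .\tag{4.4}
$$

For the rest of the proof we label the elements of $S$ by $1,2,\dots$ and write group elements as words in these labels. Put $J=S\setminus\{2\}$. Let $W^J$ consist of $e$ and the elements all of whose reduced words end in $2$. Each $w$ factorises uniquely as $uz$ with $u\in W^J$ and $z\in W_J$, and lengths add. If $v\in W^J$, then $uz\ge v$ if and only if $u\ge v$ ([8], Sections 2.4–2.5).

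For $v\in W^J$, set $\mathcal N=\{u\in W^J:u\not\ge v\}$. This set will be finite in each case below. Subtracting (4.4) from the full series (1.1), we find that
$$
(-1)^{\ell(v)}\,\mathrm P[V=v]=\gamma-\sum_{u\in\mathcal N}(-1)^{\ell(u)}\sum_{z\in W_J}(-1)^{\ell(z)}\frac{p(u^{-1}x,zy)}{p(x,y)} .\tag{4.5}
$$

Place the origin at a fixed point of $W_J$. Let $h$ be the product of the signed distances to the $n$ mirrors of $W_J$, taken positive on $C$. A polynomial that is alternating under $W_J$ is divisible by $h$. Hence
$$
\sum_{z\in W_J}(-1)^{\ell(z)}e^{\langle x',zy\rangle}=c\,h(x')h(y)+\text{terms of degree greater than }n\text{ in each variable}.\tag{4.6}
$$
Applying $h(\partial_y)$ at $y=0$ shows that $c=|W_J|/(h(\partial)h)>0$.

If $W$ is finite, the same expansion for $W$ shows that $\gamma=o(t^{-n})$ as $t\to\infty$, because $W$ has more than $n$ mirrors. If $W$ is affine, $C$ is bounded and $\gamma$ decays exponentially. So (4.5) yields
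$$
\mathrm P[V=v]=-c\,h(y)\,t^{-n}\big\{(-1)^{\ell(v)}R(x)+o(1)\big\},\qquad R(x)=\sum_{u\in\mathcal N}(-1)^{\ell(u)}h(u^{-1}x).
$$
We reach a contradiction whenever
$$
(-1)^{\ell(v)}R(x)>0\tag{4.7}
$$
for some $x\in C$. By continuity, a point of $\overline C$ suffices. We write $\xi_i$ for the signed distance to wall $i$, and $m_{ij}$ for the order of the product of reflections $i$ and $j$.

*Step 4: types $B_3$, $H_3$, $\tilde G_2$ and $\tilde C_2$.* Label the nodes so that $m_{13}=2$, $m_{12}\in\{3,4\}$ and $m_{23}\ge4$. Then $h=\xi_1\xi_3$. We take $v=232$.

An element of $W^J$ fails to dominate $v$ exactly when no $3$ follows a $2$ in a reduced word for it. Since $1$ and $3$ commute, such a word contains at most one $3$, which can be moved to the front. Let $\mathcal X=W_{\{1,2\}}\cap W^J$; this is $\{e,2,12\}$ if $m_{12}=3$, and $\{e,2,12,212\}$ if $m_{12}=4$. Then $\mathcal N$ is the disjoint union of $\mathcal X$ and $\{3u:u\in\mathcal X,\ u\ne e\}$.

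The polynomial
$$
\sum_{u\in\mathcal X}(-1)^{\ell(u)}h(u^{-1}x)=\frac12\sum_{u\in W_{\{1,2\}}}(-1)^{\ell(u)}h(u^{-1}x)
$$
has degree at most two and vanishes on $m_{12}\ge3$ distinct mirrors. It is therefore zero. Using this identity at $x$ and at the reflection $x'$ of $x$ in wall $3$, we get $R(x)=h(x')=-h(x)$. Since $\ell(v)=3$, condition (4.7) holds.

*Step 5: types $A_4$, $D_4$, $\tilde A_2$ and $\tilde A_3$.* We take $v$ as in Table 1. In each case $v$ consists of one letter, or two commuting letters, followed by $2$. So $\mathcal N$ consists of the elements of $W^J$ that omit at least one of these leading letters.

To compute $u^{-1}x$, apply the letters of $u$ from left to right. The letter $j$ adds $\xi_j$ to each neighbouring coordinate and then reverses the sign of $\xi_j$. By Brownian scaling, the size of an alcove can be chosen freely. Table 1 shows that (4.7) holds in all four cases, which completes the proof. $\square$

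**Table 1.** The four simply laced obstructions. The point $x$ is given in the coordinates $\xi_i$.

| Diagram | $v$ | $h$ | $x$ | $u\in\mathcal N$, with the value of $h(u^{-1}x)$ | $R(x)$ |
|---|---|---|---|---|---|
| $A_4$: path 1–2–3–4 | $32$ | $\xi_1\xi_3\xi_4(\xi_3+\xi_4)$ | $(1,1,1,1)$ | $e\mapsto2$; $2\mapsto12$; $12\mapsto12$ | $2$ |
| $D_4$: centre 2 | $342$ | $\xi_1\xi_3\xi_4$ | $(1,1,1,1)$ | $e\mapsto1$; $2\mapsto8$; $12,32,42\mapsto9$; $132,142\mapsto16$; $2132,2142\mapsto5$ | $-2$ |
| $\tilde A_2$: triangle | $32$ | $\xi_1\xi_3(\xi_1+\xi_3)$ | $(1,1,1)$ | $e\mapsto2$; $2\mapsto16$; $12\mapsto20$ | $6$ |
| $\tilde A_3$: cycle 1–2–3–4–1 | $132$ | $\xi_1\xi_3\xi_4(\xi_1+\xi_4)(\xi_3+\xi_4)(\xi_1+\xi_3+\xi_4)$ | $(0,1,2,1)$ | $e\mapsto0$; $2,12\mapsto120$; $32\mapsto1512$; $412\mapsto0$; $432\mapsto1680$ | $-168$ |

## 5. Application: Exact simulation in an alcove

### 5.1. Exit events and layers

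Take $D=\mathbb R^d$ and let $U$ be uniform on $[0,1]$. We compute the sums $\Sigma_k$ until either $k$ is even and $\Sigma_k<Up(x,y)$, or $k$ is odd and $\Sigma_k>Up(x,y)$. By Proposition 3.1, this decides whether $U<\gamma$. The comparison is still open after level $k\ge1$ with probability at most $a_k/p(x,y)$, so by (2.1) its cost has moments of all orders.

Intersection layers also have a natural analogue. Let $C$ be an irreducible alcove in $\mathbb R^d$, with signed distances $\xi_0,\dots,\xi_d$ to its walls. Every nonempty set of the form $\{\xi_i>c_i\text{ for all }i\}$ is a translated dilation of $C$, hence again an alcove. The probability that the $d+1$ minima $\min_\tau\xi_i(X_\tau)$ fall in given intervals is thus a signed sum of $2^{d+1}$ probabilities of type (1.1), each bracketed by (1.2). For $d=1$ this is the function $\beta$ of [6].

### 5.2. The conditioned process

Section 7 of [6] considers Brownian motion conditioned to stay in an interval, and notes that Gaussian proposals become inefficient near the boundary. That process is a transformed Wright–Fisher diffusion, for which exact methods are now known [19]; see [9] for general multivariate diffusions. We give a direct sampler for all irreducible alcoves, with cost bounded uniformly up to the boundary.

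Up to scaling, such an alcove is $C=\{0<\alpha<2\pi\text{ for all }\alpha>0\}$. Here $\alpha$ runs over the positive roots of a compact, simple, simply connected Lie group $G$, whose Cartan subalgebra we identify with $\mathbb R^d$. Let $\rho$ be half the sum of the positive roots, and put
$$
\Phi=\prod_{\alpha>0}2\sin(\alpha/2),\qquad \lambda=|\rho|^2/2 .
$$
By Weyl's denominator formula, $\frac12\Delta\Phi=-\lambda\Phi$, and $|\Phi|$ is $W$-invariant. The conditioned process has transition density
$$
f(y)=e^{\lambda t}\,\frac{\Phi(y)}{\Phi(x)}\,p^C(x,y),\qquad y\in C .
$$

Choose a vertex $o$ of $C$ at which $x$ has barycentric coordinate at least $1/(d+1)$. Let $D\supset C$ be the chamber of the stabiliser of $o$. Let $h$ now be the product of those forms $\alpha$ and $2\pi-\alpha$ that vanish at $o$, and set $\psi=\Phi/h$. Then $|\psi|\le\kappa:=2^j$ everywhere, where $j$ is the number of positive roots that contribute no factor to $h$.

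We propose from the density
$$
q(y)=\frac{h(y)}{h(x)}\,p^D(x,y),\qquad y\in D .
$$
This is the law of $o$ plus the radial part of $x-o+\sqrt t\,Z$, where $Z$ is a standard Gaussian vector in the Lie algebra of the centraliser of $\exp o$; see [7, 18]. For $G=SU(n)$, a proposal consists of the eigenvalues of a Gaussian Hermitian matrix. The density $p^D$ is a finite sum of images. Table 2 gives the algorithm.

**Table 2.** Exact sampling from $f$. The sums $\Sigma_k$ are those of (3.1) for the cone $D$, with $y=\eta$.

| *Conditioned($x$, $t$):* |
|---|
| 1. Draw $\eta\sim q$. If $\eta\notin C$, repeat this step. |
| 2. Draw $U$ uniform on $[0,1]$ and set $\Lambda=U\kappa\,p^D(x,\eta)/\psi(\eta)$. |
| 3. For $k=0,1,\dots$: if $k$ is even and $\Sigma_k<\Lambda$, go to Step 1; if $k$ is odd and $\Sigma_k>\Lambda$, return $\eta$. |

**Proposition 5.1.** *The algorithm returns an exact draw from $f$. Each proposal is accepted with probability $e^{-\lambda t}\psi(x)/\kappa$. The expected numbers of proposals and of series terms are bounded uniformly in $x\in C$ and $0<t\le1$.*

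*Proof.* By Proposition 3.1, a proposal $\eta\in C$ is almost surely accepted precisely when $\Lambda<p^C(x,\eta)$. Accepted proposals therefore have sub-probability density
$$
q(y)\,\frac{\psi(y)\,p^C(x,y)}{\kappa\,p^D(x,y)}=\frac{e^{-\lambda t}\psi(x)}{\kappa}\,f(y).
$$
This proves the first two claims. The function $\psi$ is continuous and positive on the compact part of $\overline C$ where the barycentric coordinate at $o$ is at least $1/(d+1)$. So the acceptance probability is bounded away from zero.

A proposal is undecided after level $k\ge1$ only if $\Lambda$ lies between $\Sigma_{k-1}$ and $\Sigma_k$. For $y\in C$ and $wC\subset D$, we have $\Phi(y)=|\Phi(wy)|\le\kappa h(wy)$. The probability of being undecided is thus at most
$$
\int_C\frac{\Phi(y)\,a_k(y)}{\kappa\,h(x)}\,\mathrm dy\;\le\sum_{\ell(w)=k,\ wC\subset D}\ \int_{wC}q(y)\,\mathrm dy .
$$
Since $|\eta-o|\le|x-o|+|Z|$, the right-hand side has Gaussian decay in $k$, uniformly in $x$ and $t\le1$. Each level has polynomially many terms, so the expected cost of a proposal is bounded. Wald's identity completes the proof. $\square$

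For $t>1$, concatenating steps gives expected cost $\mathcal O(t)$.

### 5.3. Brownian motion on a compact Lie group

Now take $o=0$, so that $h=\prod_{\alpha>0}\alpha$, $\kappa=1$ and $D$ is the positive Weyl chamber. Let $H_t$ be the density of Brownian motion on $G$, started at the identity, with respect to Riemannian volume. For $y\in C$ it is given by the classical formula (see [3])
$$
H_t(\exp y)=\frac{e^{\lambda t}}{(2\pi t)^{\dim G/2}\,\Phi(y)}\sum_{wC\subset D}(-1)^{\ell(w)}\,h(wy)\,e^{-|wy|^2/(2t)} .\tag{5.1}
$$
The terms correspond to the geodesics from the identity to $\exp y$. The geodesic indexed by $w$ has length $|wy|$ and Morse index $2\ell(w)$ [10].

**Proposition 5.2.** *If (5.1) is restricted to geodesics of Morse index at most $2k$, the result is an upper bound for $H_t(\exp y)$ when $k$ is even, and a lower bound when $k$ is odd.*

*Proof.* By (4.6), as $x\to0$ the ratio $p^D(x,y')/h(x)$ tends to a positive constant times $h(y')e^{-|y'|^2/(2t)}$, the constant being independent of $y'$. Proposition 3.1 states that every even partial sum in (3.1) is at least every odd one. Dividing by $h(x)$ and letting $x\to0$, we find that the same is true of the partial sums of (5.1). These converge to $H_t(\exp y)$, and the claim follows. $\square$

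This yields a sampler on $G$ itself. Draw a standard Gaussian vector $Z$ in the Lie algebra, and let $\eta$ be the radial part of $\sqrt t\,Z$. Reject if $\eta\notin C$. Otherwise accept $\exp(\sqrt t\,Z)$ with probability $\psi(\eta)$ times the ratio of the series (5.1) to its first term. By Proposition 5.2 this is at most one, and the decision can be made in finitely many operations.

The Jacobian of the exponential map is $\psi^2$, so accepted draws have sub-probability density $e^{-\lambda t}H_t$. The output is exact, and the acceptance probability is exactly $e^{-\lambda t}$. Multiplying $\lceil\lambda t\rceil$ independent outputs over equal time steps gives a draw from $H_t$ with at most $e\lceil\lambda t\rceil$ proposals on average.

## 6. Conclusions

We have separated two properties of the $\zeta$-function that coincide for an interval. The alternation, on which the methods of [6] depend, comes from a single reflection at the last entry of the trace, and it holds in every chamber. Doob's partition is exceptional: among irreducible chambers with more than two walls, only that of four ordered particles admits it. The form of the partition that holds in all chambers is (4.1).

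Two limitations should be noted. The variables $V$ of Section 4 use randomness beyond the path, and we do not know a simple description of them as path events, even in type $A_3$. Also, the constants in Proposition 5.1 depend on the group, and we have not tried to control them as the dimension grows.

## References

[1] Anderson, T.W. (1960). A modification of the sequential probability ratio test to reduce the sample size. *Ann. Math. Statist.* **31** 165–197.

[2] Andrews, G.E. and Merca, M. (2012). The truncated pentagonal number theorem. *J. Combin. Theory Ser. A* **119** 1639–1643.

[3] Arede, T. (1985). Manifolds for which the heat kernel is given in terms of geodesic lengths. *Lett. Math. Phys.* **9** 121–131.

[4] Bernstein, I.N., Gelfand, I.M. and Gelfand, S.I. (1975). Differential operators on the base affine space and a study of $\mathfrak g$-modules. In *Lie Groups and Their Representations* 21–64. New York: Halsted.

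[5] Beskos, A., Papaspiliopoulos, O. and Roberts, G.O. (2008). A factorisation of diffusion measure and finite sample path constructions. *Methodol. Comput. Appl. Probab.* **10** 85–104.

[6] Beskos, A., Peluchetti, S. and Roberts, G. (2012). $\varepsilon$-Strong simulation of the Brownian path. *Bernoulli* **18** 1223–1248.

[7] Biane, P., Bougerol, P. and O'Connell, N. (2005). Littelmann paths and Brownian paths. *Duke Math. J.* **130** 127–167.

[8] Björner, A. and Brenti, F. (2005). *Combinatorics of Coxeter Groups*. New York: Springer.

[9] Blanchet, J., Jin, J. and Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

[10] Bott, R. (1956). An application of the Morse theory to the topology of Lie-groups. *Bull. Soc. Math. France* **84** 251–281.

[11] Bourbaki, N. (2002). *Lie Groups and Lie Algebras, Chapters 4–6*. Berlin: Springer.

[12] Demni, N. and Lépingle, D. (2011). Brownian motion, reflection groups and Tanaka formula. arXiv:1101.0522.

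[13] Devroye, L. (1986). *Non-Uniform Random Variate Generation*. New York: Springer.

[14] Doob, J.L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* **20** 393–403.

[15] Doumerc, Y. and Moriarty, J. (2009). Exit problems associated with affine reflection groups. *Probab. Theory Related Fields* **145** 351–383.

[16] Elias, B. and Williamson, G. (2014). The Hodge theory of Soergel bimodules. *Ann. of Math.* **180** 1089–1136.

[17] Gessel, I.M. and Zeilberger, D. (1992). Random walk in a Weyl chamber. *Proc. Amer. Math. Soc.* **115** 27–31.

[18] Grabiner, D.J. (1999). Brownian motion in a Weyl chamber, non-colliding particles, and random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* **35** 177–204.

[19] Jenkins, P.A. and Spanò, D. (2017). Exact simulation of the Wright–Fisher diffusion. *Ann. Appl. Probab.* **27** 1478–1509.

[20] Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.* **9** 1141–1164.

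[21] Kazhdan, D. and Lusztig, G. (1979). Representations of Coxeter groups and Hecke algebras. *Invent. Math.* **53** 165–184.

[22] Keller, J.B. (1953). The scope of the image method. *Comm. Pure Appl. Math.* **6** 505–512.

[23] Lecouvey, C. and Lenart, C. (2021). Atomic decomposition of characters and crystals. *Adv. Math.* **376** 107453.

[24] Lyons, R. and White, G. (2021). Monotonicity for continuous-time random walks. arXiv:2109.10386.

[25] Pollock, M., Johansen, A.M. and Roberts, G.O. (2016). On the exact and $\varepsilon$-strong simulation of (jump) diffusions. *Bernoulli* **22** 794–856.

[26] Rhoades, B. and Skandera, M. (2006). Kazhdan–Lusztig immanants and products of matrix minors. *J. Algebra* **304** 793–811.

[27] Stembridge, J.R. (1991). Immanants of totally positive matrices are nonnegative. *Bull. London Math. Soc.* **23** 422–428.
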